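# Exact Invertibility Criteria and Phase Transitions for Convolutional Generative Networks under Partial Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Ayaz and Karaman asked how the number of pixels needed to invert a convolutional generator depends on its architecture, its weights and the sampling pattern. We answer the identifiability form of this question. Consider a tanh or sigmoid generator with any depth, kernels and strides, whose hidden widths exceed an explicit constant. For almost every choice of filters, every image size and every mask, a generic latent code is locally determined exactly when its coordinates can be matched to distinct observed pixels that see them. A surplus of one pixel in Hall's condition makes the code globally unique. For ReLU the local criterion can fail at every fixed width, but it holds in the wide limit. We then study random masks on large latent arrays, where the spatial dimension decides the nature of the phase transition. For signals and images, the recoverable fraction is a continuous function of the sampling rate. For volumes and videos with overlapping kernels and enough latent channels, it jumps from nearly zero to nearly one at a single critical rate.

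## 1 Introduction

Generative networks are now standard priors for inverse problems, and most of those used on images are convolutional. Inpainting with such a prior amounts to finding a latent code that reproduces the observed pixels. This work is about the question that precedes any algorithm: *which sets of pixels determine the latent code?*

Ma, Ayaz and Karaman [20] raised this question. They observed that scattered pixels are more useful than contiguous ones, and that recovery sets in abruptly as the sampling rate grows. They left a mathematical characterization open. Such a characterization matters for two reasons. It identifies the parts of an inpainted image that the data force. It also gives the limit against which algorithms should be measured.

The difficulty is weight sharing. A fixed list of filter entries produces arbitrarily large images, so the equations cannot be put in general position by perturbing the weights. Indeed, convolutions commute, and this creates dependencies among pixels that counting does not predict. We show that a tanh or sigmoid activation removes all such dependencies.

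### 1.1 Related Work

Bora et al. [7] introduced compressed sensing with generative priors. Hand and Voroninski [16] and Cocola [9] proved recovery guarantees for random fully connected networks under Gaussian measurements. Berk et al. [6] treated subsampled isometries through a coherence parameter. Lei et al. [19] and Aberdam et al. [1] gave conditions for inverting ReLU networks layer by layer. For convolutional generators, [20] considered two Gaussian layers with non-overlapping kernels, and Daniels et al. [11] derived a state evolution as the channel counts diverge. These results are sufficient conditions or asymptotic formulas. None characterizes the masks that invert a fixed convolutional network.

The distinction between local and global uniqueness comes from rigidity theory [10] and its application to matrix completion [21]. The decomposition of a bipartite graph that we use is due to Dulmage and Mendelsohn [13]. Our main algebraic tool is Ax's theorem [5], applied through a dimension count in the style of Zilber [23]. The last step of the uniqueness proof resembles the arguments by which Sussmann [22] and Fefferman [14] identify the weights of a network.

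The role of dimension parallels the prediction of Imry and Ma [18] for the random-field Ising model. Aizenman and Wehr [3] proved that its transition is rounded in two dimensions, and we adapt their argument (see also [2]). Imbrie [17] and Bricmont and Kupiainen [8] proved order in three dimensions by renormalization. Ding and Zhuang [12] found a short proof based on spin-flip symmetry, which our model does not have. Hajek [15] studied closely related load-balancing problems on lattices.

### 1.2 Contribution

We make three contributions.

- We characterize the latent sites that an arbitrary mask determines, at any depth and overlap. The criterion is decidable by bipartite matching and is the same for almost all filters.
- We prove that in one and two dimensions the recoverable fraction of the missing pixels has no jump. This holds for all filters and all the usual activations, including ReLU.
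- We prove that in three or more dimensions there is a jump, close to the rate of one pixel per latent coordinate.

There are two key ideas. First, the derivatives of the activation at different neurons are algebraically independent functions of the code. They supply the free parameters that weight sharing takes away. Second, the undetermined sites minimize a random submodular energy. We analyze it by freezing droplets of increasing size and tuning the sampling rate at each scale, which replaces the missing symmetry.

## 2 Problem Statement

The latent code is an array $z=(z_u)_{u\in\Lambda}$, where $\Lambda\subset\mathbb Z^D$ is a finite box of *sites* and $z_u\in\mathbb R^k$. The generator has $d\ge1$ hidden layers and a linear output layer. Layer $t$ has stride $s_t$, kernel size $\ell_t\ge s_t$ and $C_t$ channels, with $C_0=k$ and $C_{d+1}=c$.

A position $p$ of layer $t$ is a *child* of a position $q$ of layer $t-1$ if the *offset* $p-s_tq$ lies in $\{0,\dots,\ell_t-1\}^D$. Put $\Lambda_0=\Lambda$, and let $\Lambda_t$ be the set of children of $\Lambda_{t-1}$. The transposed convolutions are

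$$a^t_{p,i}=b^t_i+\sum_{q\text{ parent of }p}\ \sum_j w^t_{i,j,\,p-s_tq}\,x^{t-1}_{q,j},\qquad x^0=z,\quad x^t=\sigma(a^t),\quad G(z)=a^{d+1}. \tag{1}$$

An injective output activation would change nothing below. A *pixel* is a coordinate of $G$, and a *mask* $\Omega$ is a set of pixels.

**Let:** $z\in\mathbb R^{k|\Lambda|}$ be unknown.

**Given:** the network, the mask $\Omega$ and the observed pixels $G_\Omega(z)$.

**Find:** the sites $u$ for which the observations determine $z_u$.

A site $u$ is *uniquely determined* if $G_\Omega(z')=G_\Omega(z)$ implies $z'_u=z_u$. It is *locally determined* if this holds for all $z'$ near $z$. The same terms apply to missing pixels.

### 2.1 Notation and Assumptions

Put
$$S=\prod_t s_t,\qquad \ell=1+\sum_t(\ell_t-1)\prod_{t'>t}s_{t'},\qquad M=\lceil \ell/S\rceil,\qquad P_t=\lceil \ell_t/s_t\rceil^D .$$
A pixel $e$ at position $v$ descends from, or *sees*, the site $u$ exactly when $v-Su\in\{0,\dots,\ell-1\}^D$. The sites that it sees form a box $R_e$ with sides at most $M$. The *cell* of $u$ consists of the $n=cS^D$ pixels with $\lfloor v/S\rfloor=u$, all of which see $u$.

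The activation $\sigma$ is always continuous, and analytic on each of finitely many intervals that partition $\mathbb R$. We call the network *admissible* if:

1. $\sigma$ is tanh or the logistic sigmoid;
2. the filter entries are algebraically independent over $\mathbb Q$;
3. $C_t>P_t(kM^D+1)$ for $1\le t\le d$, and $C_d>P_d\,\ell_{d+1}^D\,c$.

Condition 2 excludes only a null set, so it holds almost surely after an arbitrarily small Gaussian perturbation of trained filters. The biases are arbitrary. No condition involves the image size.

In a *random mask of rate* $r$, each pixel is observed independently with probability $r$. In that setting the vectors $z_u$ are i.i.d. with a density and independent of the mask, and limits are taken along growing cubes $\Lambda$ with the network fixed.

## 3 Main Results

Define the *surplus* of a set of sites by
$$H(U)=\#\{e\in\Omega: R_e\cap U\ne\emptyset\}-k|U| .$$
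This function is submodular. It therefore has a smallest minimizer $U_{\min}$ and a largest minimizer $U_{\max}$, and both can be computed from a maximum matching.

**Theorem 1** (Matching criterion). *Let the network be admissible. For every $\Lambda$, almost every $z$ and every mask:*

*(a) A site is locally determined if and only if it lies outside $U_{\min}$.*

*(b) Every site outside $U_{\max}$ is uniquely determined.*

*In particular, the whole code is locally determined if and only if $H(U)\ge0$ for all $U$. It is uniquely determined if $H(U)\ge1$ for all nonempty $U$.*

No criterion depending only on the mask can settle uniqueness in all the remaining cases. For example, the single pixel $\sum_i v_i\tanh(w_iz)$ with $z\in\mathbb R$ is injective on one open set of filters and non-injective on another.

**Proof Outline:** Ax's theorem lets us treat the derivatives $\sigma'(a^t_{p,i})$ as indeterminates. Any matching can then be routed through the hidden channels to give a nonzero minor of the Jacobian, which proves (a). For (b), we show that the pre-activations of a second solution must be rational combinations of the true ones, up to constants. We then show, layer by layer, that they are equal. See Section Sup.2. □

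**Corollary 2** (Minimal number of pixels). *Let the network be admissible, with $n>k$ and $\ell\ge2S$. For almost every code, local determination requires $k|\Lambda|$ pixels, and any $k$ pixels from the cell of each site achieve it. One more pixel, in the cell of the coordinatewise largest site, makes the code unique.*

*Proof.* Necessity follows from $H(\Lambda)\ge0$. Every set $U$ is seen by the $k|U|$ chosen pixels in its own cells. If $U$ is nonempty, then either it contains the largest site, or some $u\in U$ has an upper neighbor in $\Lambda\setminus U$. The pixels in that neighbor's cell see $u$, because $\ell\ge2S$. □

We turn to random masks. Counting suggests a transition at $r_*=k/n$.

**Theorem 3** (No jump for signals and images). *Let $D\le2$, with arbitrary widths, filters and activation. The fraction of missing pixels that are locally determined converges in probability to a continuous function $\pi(r)$ of $r\in(0,1)$. If the network is admissible and $n>k$, the fraction of locally determined sites likewise converges to a continuous function $\rho(r)$.*

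*In both cases, for each $r$ and $\epsilon>0$ there is a radius such that using only the observed pixels within that radius of each target lowers the limit by at most $\epsilon$.*

The last statement says that, up to a small fraction of the targets, the inversion of a large image splits into problems of bounded size.

**Theorem 4** (A jump for volumes and videos). *Fix $D\ge3$, $M$ and $\epsilon>0$. There is $k_0$ such that every admissible network with $k\ge k_0$, $n\ge2k$ and $2S\le\ell\le MS$ has a critical rate $r_c$, with $|r_c/r_*-1|\le\epsilon$, for which the following holds with probability tending to one.*

- *If $r<r_c$, at most a fraction $\epsilon$ of the sites is locally determined.*
- *If $r>r_c$, at least a fraction $1-\epsilon$ of the sites is uniquely determined.*

The network is fixed and $r$ may be arbitrarily close to $r_c$, so this is a true discontinuity.

**Proof Outline:** In a cube of side $L$, the number of observed pixels fluctuates by about $L^{D/2}$. The unknowns on its boundary can absorb about $L^{D-1}$ equations. For $D\le2$, the fluctuations overcome the boundary. For $D\ge3$, they do so only in rare droplets, which we remove scale by scale. See Sections Sup.4 and Sup.5. □

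## 4 Validation on Examples

We examine the hypotheses through exact examples. No numerical experiments are reported.

### 4.1 On a Standard Architecture

Take $D=2$, kernels of size $4\times4$, stride 2 and three output channels. Then $M=3$ and $P_t=4$ at every depth. Condition 3 reads $C_t>36k+4$ and $C_d>192$.

The sampling pattern enters only through $H$. A mask that hides every pixel seeing one site fails, however high its overall rate. On the other hand, if $\Lambda$ is a single site, any $k+1$ pixels determine almost every code.

### 4.2 On ReLU Networks

Theorem 1 is false for ReLU and leaky ReLU. Take $D=2$, $k=1$, $c=2$, stride 1, a $2\times2$ hidden layer of any width, a $1\times1$ output layer, and $\Lambda=\{0,1,2\}^2$. Observe both channels at the four positions $\{1,2\}^2$, and one pixel at $(0,0)$. These nine pixels can be matched to the nine sites, so $H\ge0$.

Near a generic constant code, the four central positions have the same activation pattern. There the two channels have linear parts $f*z$ and $g*z$ for some $2\times2$ filters $f,g$. The identity $g*(f*z)=f*(g*z)$, evaluated at $(2,2)$, makes the eight central pixels dependent. The code is therefore not locally determined on an open set.

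This obstruction becomes rare as the width grows.

**Proposition 5** (Wide ReLU networks). *Let $\sigma(x)=\max(x,\alpha x)$ with $0\le\alpha<1$, and let $k\ge2$. Let the biases vanish, let the entries of $w^t$ be independent $\mathcal N(0,1/C_{t-1})$ variables, and let $z$ be independent of them with a density. For fixed $\Lambda$, Theorem 1(a) holds for all masks with probability tending to one as the hidden widths tend to infinity.*

The proof is in Section Sup.3.

## 5 Conclusion

For admissible generators, local invertibility from partial measurements is a matching problem, and a surplus of one pixel gives uniqueness. Under random sampling, the recoverable fraction is continuous for images and can be discontinuous for volumes.

These results concern identifiability from exact measurements. They do not bound the sensitivity to noise or show that gradient descent finds the code. Both questions remain open near the matching threshold, as does an exact criterion for ReLU networks of fixed width.

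# Supplementary Materials

## Sup.1 Notation

A *neuron* $\iota$ is a position and a channel in a hidden layer. Its pre-activation is $a_\iota$ and its *gate* is $\sigma'(a_\iota)$. Let $W_t$ be the matrix of layer $t$, and let $\Delta_t$ be the diagonal matrix of its gates. The Jacobian of $G$ is
$$J=W_{d+1}\Delta_dW_d\cdots\Delta_1W_1,$$
and $J_e$ is its row at the pixel $e$.

An analytic function on a ball either vanishes identically or has a null zero set. By induction on the layers, almost every $z$ therefore has a neighborhood on which $G$ is analytic and every submatrix of $J$ has constant rank. At such a code, the constant rank theorem shows that a pixel or latent coordinate is locally determined exactly when its gradient lies in the span of the observed rows.

A *matching* pairs distinct pixels with distinct latent coordinates at sites that they see. A *circuit* is a minimal set $Z$ of pixels that cannot all be matched. Put $T(Z)=\bigcup_{e\in Z}R_e$. Hall's theorem and minimality give $|Z|=k|T(Z)|+1$. Moreover, for each $e\in Z$, the set $Z\setminus\{e\}$ is matched onto all the coordinates of $T(Z)$. Let $\mathcal N(Z)$ be the set of neurons whose positions are ancestors of pixels in $Z$.

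We use the following form of [5, Theorem 3].

**Ax's theorem.** *Let $f_1,\dots,f_m$ be real analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ over $\mathbb R$ is at least $m$ plus the generic rank of the Jacobian of $(f_1,\dots,f_m)$.*

## Sup.2 Proof for Theorem 1

The network is admissible throughout this section. At each position, the first layer applies a matrix with distinct filter entries, $C_1$ rows and at most $kP_1<C_1$ columns. Hence

(∗) *the first-layer pre-activations at a position determine the code at all its parents.*

**Lemma Sup.1.** *The functions $a_\iota$ are linearly independent over $\mathbb Q$ modulo constants. The coordinates of $z$ and the functions $e^{a_\iota}$ are together algebraically independent over $\mathbb R$. In particular, the gates are algebraically independent.*

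*Proof.* Both $\sigma(a)$ and $\sigma'(a)$ are nonconstant rational functions of $e^a$. Suppose that the claim holds for the layers below $t$. Then the coordinates of $x^0,\dots,x^{t-1}$ are linearly independent modulo constants.

A rational relation $\sum_{t'\le t}q_{t'}\cdot a^{t'}=\text{const}$ thus forces $q_{t'}^{\mathsf T}W_{t'}=0$ for each $t'$. The nonzero entries in a column of $W_{t'}$ are distinct filter entries, and no row is zero. So every $q_{t'}$ vanishes.

Let $m$ be the number of neurons in layers $1,\dots,t$. By (∗) and Ax's theorem, their pre-activations and exponentials generate a field of transcendence degree at least $m+k|\Lambda|$. This field lies in the one generated by $z$ and the exponentials, which has exactly $m+k|\Lambda|$ generators. These generators are therefore independent. □

### Sup.2.1 Additional Lemmas

For a vector $\gamma=(\gamma_1,\dots,\gamma_d)$ indexed by the neurons, put
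$$v(\gamma)=\sum_{t=1}^d W_{d+1}\Delta_d\cdots W_{t+1}\Delta_t\gamma_t .$$
This is the derivative of $G$ when the argument of $\sigma$ at each neuron $\iota$ is shifted in the direction $\gamma_\iota$.

**Lemma Sup.2** (Routing). *Regard the gates as indeterminates.*

*(i) If a set $Z$ of pixels is matched onto a set $I_0$ of latent coordinates, then $\det J[Z,I_0]\ne0$.*

*(ii) Let $Z$ be a circuit, let $I_0$ be the coordinates of $T(Z)$, and let $\gamma\ne0$ be a rational vector supported on $\mathcal N(Z)$. Then $\det\big[\,J[Z,I_0]\ \big|\ v(\gamma)_Z\big]\neq0$.*

*Proof.* (i) Put $I_{d+1}=Z$. By the Cauchy–Binet formula, the coefficient of the product of the gates in $I_1,\dots,I_d$ is $\prod_t\det W_t[I_t,I_{t-1}]$. It suffices to choose sets $I_t$ of neurons so that each of these minors is a nonzero polynomial in the filters.

Join each matched pair by a path of positions. At most $kM^D$ paths pass through any position. Each parent of a position $p$ in layer $t$ has the form $\lfloor p/s_t\rfloor-y$, where $y=\lfloor o/s_t\rfloor$ and $o$ is the offset. We call $y$ the *slot*. There are $P_t$ slots.

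In each layer $t<d$, reserve $kM^D+1$ channels for each slot. In layer $d$, reserve $c$ channels for each pair consisting of a slot and an offset of layer $d+1$. By admissibility, each hidden layer has a channel left over.

At each hidden position, give each path its own channel, among those reserved for the slot by which it enters. In layer $d$, the channel must also be reserved for the offset by which the path leaves. This is possible because paths leaving one position by one offset end at one output position, which has $c$ pixels. Let $I_t$ be the set of neurons so chosen in layer $t$.

For $t\le d$, set $w^t_{i,j,o}=0$ unless $o$ has the slot for which channel $i$ is reserved. Then $W_t[I_t,I_{t-1}]$ is block diagonal, with one square block for each parent position. For the output layer, set $w^{d+1}_{i,j,o}=0$ unless channel $j$ is reserved for $o$. This gives one square block for each output position. In both cases the entries within a block are distinct indeterminates, so the minor is nonzero.

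(ii) Expand the determinant linearly in $\gamma_1,\dots,\gamma_d$. The term from $\gamma_t$ is homogeneous of degree $|I_0|$ in the gates of each layer below $t$, and of degree $|I_0|+1$ in those of each other layer. Different terms therefore cannot cancel.

Choose a neuron $\iota$ with $\gamma_\iota\ne0$, say in layer $t$, and a pixel $e\in Z$ descending from it. Route a matching of $Z\setminus\{e\}$ as in (i), making the channel of $\iota$ a leftover channel of layer $t$. Add a path from $\iota$ to $e$. The reservations have room for it in the later layers. If $t=d$, reserve the channel of $\iota$ for the offset by which this path leaves.

The Cauchy–Binet coefficient is as before, except that the factor from layer $t$ is $\det[\,W_t[I_t,I_{t-1}]\mid\gamma_{I_t}]$. Setting the incoming filters of the channel of $\iota$ to zero turns it into $\pm\gamma_\iota$ times a minor from (i). So it is a nonzero polynomial with rational coefficients, and it does not vanish at the given filters. □

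**Lemma Sup.3.** *If $Z$ is a circuit, then for almost every code the pixels of $Z$ uniquely determine every site of $T(Z)$.*

*Proof.* Put $m=k|T(Z)|$, $\mathcal N=\mathcal N(Z)$ and $f=G_Z:\mathbb R^m\to\mathbb R^{m+1}$. By Lemmas Sup.1 and Sup.2(i), $f$ is an immersion almost everywhere. Suppose that the codes $z$ having some $z'\ne z$ with $f(z')=f(z)$ form a set of positive measure.

*Step 1: an analytic second solution.* By the area formula, the image of the points at which $f$ is not an immersion has zero $m$-dimensional Hausdorff measure. Its preimage is therefore null, and we may assume that $f$ is an immersion at $z'$.

By countability, there are disjoint open sets $O,O'$ with two properties. First, $f$ embeds $O'$ as the zero set of an analytic function $\psi$ defined on an open subset of $\mathbb R^{m+1}$. Second, $f(z)\in f(O')$ on a subset of $O$ of positive measure. Then $\psi\circ f$ vanishes on some ball in $O$. On that ball, $z'=(f|_{O'})^{-1}(f(z))$ is analytic in $z$ and differs from $z$. Its Jacobian has generic rank $m$, because that of $f$ does.

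*Step 2: the pre-activations are rationally related.* On this ball, write $a=(a_\iota(z))_{\iota\in\mathcal N}$ and $a'=(a_\iota(z'))_{\iota\in\mathcal N}$. Lemma Sup.1 applies to both families. The fields $K=\mathbb R(z,e^a)$ and $K'=\mathbb R(z',e^{a'})$ contain $a$ and $a'$ respectively, and each has transcendence degree $m+|\mathcal N|$. Put
$$V=\{q\in\mathbb Q^{\mathcal N}: q\cdot a\in\operatorname{span}_{\mathbb Q}(a')+\mathbb R\},\qquad \nu=\dim V .$$
Modulo constants, $a$ and $a'$ span a rational space of dimension $2|\mathcal N|-\nu$. Ax's theorem and (∗) give
$$\operatorname{trdeg}KK'\ge 2|\mathcal N|-\nu+m .$$

Let $K_0\subset K$ be generated by the coordinates of $f$, together with $q\cdot a$ and $e^{q\cdot a}$ for the integer vectors $q\in V$. All these generators are algebraic over $K'$. Hence $\operatorname{trdeg}KK'\le2(m+|\mathcal N|)-\operatorname{trdeg}K_0$, and so
$$\operatorname{trdeg}K_0\le m+\nu. \tag{Sup.1}$$

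Now view $K$ as the field of rational functions in free variables $(z,E)$, where $E=e^a$. On the region $E>0$, change coordinates to $(z,\theta)$ with $\theta=\log E-a(z,E)$. In these coordinates, $f$ is the output of the network in which the argument of $\sigma$ at each neuron $\iota$ is shifted by $\theta_\iota$. The span of the differentials of the generators of $K_0$ contains $df$ and $d(q\cdot\theta)$ for all $q\in V$.

Suppose that $V\ne\mathbb Q^{\mathcal N}$, and take a rational $\gamma\ne0$ orthogonal to $V$. Consider the $z$-directions together with the direction $\gamma$ in $\theta$. The forms $d(q\cdot\theta)$ vanish on these directions. By Lemmas Sup.1 and Sup.2(ii), $df$ has rank $m+1$ on them at $\theta=0$ and generic $z$. The Jacobian criterion gives $\operatorname{trdeg}K_0\ge m+1+\nu$, contradicting (Sup.1).

Thus $V=\mathbb Q^{\mathcal N}$, and $a'=Ba+\beta$ with $B$ rational and invertible and $\beta$ constant.

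*Step 3: descending through the layers.* Consider a pixel of $Z$, or a neuron of $\mathcal N$ above the first layer, whose pre-activation is the same at $z$ and $z'$. If $I$ is the set of its inputs, then
$$\sum_{\iota\in I}w_\iota\,\sigma(B_\iota a+\beta_\iota)=\sum_{\iota\in I}w_\iota\,\sigma(a_\iota).$$
Here $B_\iota$ is a row of $B$, and the $|w_\iota|$ are nonzero and distinct. Both sides are rational functions of the $e^{a_\iota/b}$, where $b$ is a common denominator of $B$. These are algebraically independent, so the identity holds for all $a\in\mathbb R^{\mathcal N}$.

Taking Hessians shows that $\sum_{\iota\in I} w_\iota\sigma''(B_\iota a+\beta_\iota)B_\iota^{\mathsf T}B_\iota$ is diagonal and supported on $I$. The arguments of $\sigma''$ vary independently, so the same holds for each $B_\iota^{\mathsf T}B_\iota$. Hence $B_\iota a=\lambda_\iota a_{\iota^*}$ for a permutation $\iota\mapsto\iota^*$ of $I$, and
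$$w_\iota\sigma(\lambda_\iota x+\beta_\iota)-w_{\iota^*}\sigma(x)\quad\text{is constant in }x.$$
Comparing total variations gives $|w_\iota|=|w_{\iota^*}|$, so $\iota^*=\iota$. Monotonicity gives $\lambda_\iota>0$, and letting $x\to\infty$ shows that the constant is zero. Therefore $a'_\iota=a_\iota$ for all $\iota\in I$.

Starting from the pixels of $Z$ and descending, we obtain $a'=a$. By (∗), $z'=z$, a contradiction. □

### Sup.2.2 Finishing the proof for Theorem 1

A nonzero minor of $J$ requires a matching. Together with Lemmas Sup.1 and Sup.2(i), this shows that for almost every $z$,
$$\text{the rank of every submatrix of }J\text{ is the size of its largest matching.} \tag{Sup.2}$$
By the deficiency form of Hall's theorem, the observed rows have rank $k|\Lambda|+\min H$. After the columns of a site $u$ are deleted, the rank is $k(|\Lambda|-1)+\min_{U\not\ni u}H(U)$. The site is locally determined exactly when the deletion lowers the rank by $k$. This happens exactly when some minimizer omits $u$, which proves (a).

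For (b), suppose that none of the $m_u$ observed pixels seeing $u$ lies in a circuit contained in $\Omega$. Deleting them lowers the rank by $m_u$, so the new surplus function $H'$ satisfies $\min H'=\min H-m_u$. A minimizer $U$ of $H'$ contains $u$, since no remaining pixel sees $u$. Hence $H(U)=H'(U)+m_u=\min H$, and $u\in U_{\max}$.

Every site outside $U_{\max}$ is therefore seen by an observed circuit, and Lemma Sup.3 applies. □

## Sup.3 Proof for Proposition 5

Condition on $z$. Since $k\ge2$, its site vectors are almost surely nonzero and pairwise non-proportional. Given layer $t-1$, the channels $(a^t_{p,i})_{p\in\Lambda_t}$ are i.i.d. centered Gaussian vectors. By induction and the law of large numbers, their covariance converges in probability to a deterministic matrix $\Sigma_t$.

We claim that the coordinates $a_p$ of $\mathcal N(0,\Sigma_t)$ are nonzero and pairwise non-proportional. Two distinct positions apply any common filter offset to distinct parents. Proportionality would thus force the limiting features of two distinct parents to be proportional. For $t=1$ this is excluded by the choice of $z$. For $t>1$ it is excluded by induction, since the functions $\sigma(a_q)$ have their kinks on different hyperplanes.

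The functions $\sigma'(a_p)$ therefore jump across different hyperplanes, so they are linearly independent. Thus the gate vectors of positive probability span $\mathbb R^{\Lambda_t}$. With probability tending to one, each of them occurs in more than any prescribed number of channels.

On this event, freeze the gates and regard a minor of $J$ as a polynomial in the filters. Take a group of channels whose gate vectors span $\mathbb R^{\Lambda_t}$, and give them equal incoming filters and suitably proportional outgoing filters. The group then acts as one channel with any prescribed gate vector. By Lemma Sup.2(i), the polynomial is nonzero whenever the minor admits a perfect matching.

There are finitely many gate patterns, so almost surely none of these nonzero polynomials vanishes at the actual filters. This gives (Sup.2), from which Theorem 1(a) was derived. □

## Sup.4 Proof for Theorem 3

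We work in any dimension until stated otherwise. Extend the code, the network and the mask to $\mathbb Z^D$. The rows $J_e$ are finitely supported. Together with the mask, they form a stationary ergodic family.

Let $\mathrm{cl}_-(\Omega)$ be the span of the observed rows. Let $\mathrm{cl}_+(\Omega)$ be the space of finitely supported rows that annihilate every *finitely supported* vector in the kernel of the observed rows. Both spaces increase with $\Omega$, and $\mathrm{cl}_-\subset\mathrm{cl}_+$.

Let $\pi_\pm(r)$ be the probability that $J_e\in\mathrm{cl}_\pm(\Omega\setminus\{e\})$, averaged over the pixels $e$ of a cell. Let $\rho_\pm(r)$ be the probability that all coordinate functionals of the site $0$ lie in $\mathrm{cl}_\pm(\Omega)$. These functions are nondecreasing in $r$.

Membership in $\mathrm{cl}_-$ has a finite witness, and so does non-membership in $\mathrm{cl}_+$. The probability of a witness within a given radius is a polynomial in $r$. Hence $\pi_-,\rho_-$ are lower semicontinuous and $\pi_+,\rho_+$ are upper semicontinuous.

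A witness far from the boundary is also valid in the finite network. By the law of large numbers, the locally determined fractions asymptotically lie in $[\pi_-,\pi_+]$ and $[\rho_-,\rho_+]$. The lower ends are approached using a bounded radius. Theorem 3 therefore follows from the next two lemmas.

**Lemma Sup.4.** *We have $\pi_-(r)=\pi_+(r)$ for almost every $r$. If $D\le2$, this holds for every $r\in(0,1)$.*

*Proof.* Call $e$ *undecided* if $J_e$ lies in $\mathrm{cl}_+(\Omega\setminus\{e\})$ but not in $\mathrm{cl}_-(\Omega\setminus\{e\})$. The expected number of undecided pixels in a cell is $\delta(r)=n(\pi_+-\pi_-)$.

Let $\mathcal P$ be the union of the cells of a cube of side $L$, and let $Q^\circ$ be the set of sites seen only by pixels of $\mathcal P$. Let $X$ be the rank of the observed rows in $\mathcal P$, minus their rank after restriction to the columns of $Q^\circ$. Then $0\le X\le CL^{D-1}$, with $C$ independent of $L$.

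Adding a pixel $e\in\mathcal P$ to $\Omega\setminus\{e\}$ increases $X$ by 0 or 1. If $e$ is undecided, the first rank increases and the second does not. Let $Y$ count the pixels of $\mathcal P$ whose increment is 1. Russo's formula gives
$$\frac{d}{dr}\mathbb E_rX=\mathbb E_rY\ge\delta(r)L^D .$$
Integrating and letting $L\to\infty$ proves the first claim.

Now let $D\le2$, and suppose that $\delta=\delta(r)>0$. By the ergodic theorem, $\mathbb P_r(Y<\delta L^D/2)\to0$. Fix $A>0$ and let $|r'-r|\le AL^{-D/2}$. The likelihood ratio between the masks of rates $r'$ and $r$ on $\mathcal P$ has second moment
$$\Big(1+\frac{(r'-r)^2}{r(1-r)}\Big)^{nL^D}\le\exp\frac{nA^2}{r(1-r)} .$$
The variable $Y$ depends on the mask only through $\mathcal P$. By Cauchy–Schwarz, $\mathbb P_{r'}(Y<\delta L^D/2)\to0$ uniformly in such $r'$.

Integrating Russo's formula gives $CL^{D-1}\ge A\delta L^{D/2}/4$ for large $L$. Since $D/2\ge D-1$ and $A$ is arbitrary, this is a contradiction. □

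**Lemma Sup.5.** *Let the network be admissible and $n>k$. If $0<r<1$ and $\pi_-(r)=\pi_+(r)$, then $\rho_-(r)=\rho_+(r)$. Consequently $\rho_+(r)\le\rho_-(r')$ whenever $r<r'$.*

*Proof.* For a large cube $Q$, more than $k|Q|$ pixels satisfy $R_e\subset Q$, so they contain a circuit. By (Sup.2), its rows span the coordinate functionals of its sites. By translation invariance, every coordinate functional is almost surely a finite combination of rows of $J$.

Suppose that with positive probability some coordinate functional $\xi$ lies in $\mathrm{cl}_+(\Omega)\setminus\mathrm{cl}_-(\Omega)$. Take a minimal finite set $E$ of pixels with $\xi\in\mathrm{cl}_-(\Omega\cup E)$. Pick $e\in E$ and put $\Omega'=\Omega\cup(E\setminus\{e\})$. By minimality,
$$J_e\notin\mathrm{cl}_-(\Omega'),\qquad J_e\in\mathrm{cl}_-(\Omega')+\mathbb R\xi\subset\mathrm{cl}_+(\Omega').$$
So $e$ is undecided for $\Omega'$. There are countably many pairs $(E,e)$, and adding a fixed finite set to the mask gives an absolutely continuous law. Hence $\pi_-(r)<\pi_+(r)$.

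The last claim follows from Lemma Sup.4 and monotonicity. □

## Sup.5 Proof for Theorem 4

Here $D\ge3$, distances are in the maximum norm, and the constants $C$ depend only on $D$ and $M$. Two sites are *adjacent* if their distance is at most $M$, and components of sets of sites refer to this adjacency. An *edge* is a nearest-neighbor edge of $\mathbb Z^D$, and $\partial U$ is the edge boundary of $U$. For a function $h$ and a finite set $U$, we write $h(U)=\sum_{u\in U}h(u)$.

### Sup.5.1 Droplets

For a finite set $U$ of sites, put
$$H^+(U)=H(U),\qquad H^-(U)=k|U|-\#\{e\in\Omega:R_e\subset U\}.$$
Both functions are submodular and additive over components. Call $U$ a *$+$droplet* if $H^+(U)<H^+(U')$ for all $U'\subsetneq U$. Call it a *$-$droplet* if $H^-(U)\le H^-(U')$ for all $U'\subset U$.

For a cube $Q$, let $X^+(Q)$ be the smallest minimizer of $H^+$ among its subsets, and let $X^-(Q)$ be the largest minimizer of $H^-$. By submodularity, $X^\pm(Q)$ is the largest $\pm$droplet in $Q$.

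Apply the rank computation of Section Sup.2.2 first to the columns of $Q$ with all observed rows, and then to the observed rows with $R_e\subset Q$. In the second case the surplus of $U$ is $H^-(Q\setminus U)$ plus a constant. Letting $Q$ grow gives
$$1-\rho_+=\mathbb P(0\text{ lies in a }+\text{droplet}),\qquad \rho_-=\mathbb P(0\text{ lies in a }-\text{droplet}). \tag{Sup.3}$$

We need two further facts.

**(D1)** *Droplets of opposite signs are disjoint.* Suppose that a $+$droplet $U$ meets a $-$droplet $U'$ in $Z\ne\emptyset$. Fewer than $k|Z|$ observed pixels see $Z$ without seeing $U\setminus Z$. At least $k|Z|$ observed pixels see $Z$ and have $R_e\subset U'$. The second family is contained in the first, a contradiction.

**(D2)** *The components of $X=X^\pm(Q)$ are $\pm$droplets, and the finite components of its complement are $\mp$droplets.* The first claim follows from additivity. A finite component $U$ of the complement lies in $Q$, and for $U'\subset U$ we have
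$$H^\mp(U')-H^\mp(U)=H^\pm\big(X\cup(U\setminus U')\big)-H^\pm(X)\ge0 .$$
The inequality is strict when $X=X^-(Q)$ and $U'\ne U$.

### Sup.5.2 Additional Lemmas

Let $L_0$ be a large power of two, depending on $D,M,\epsilon$. Put
$$L_{j+1}=L_j^{30D},\qquad N_j=L_j^6,\qquad \epsilon_j=\frac1{L_jN_{j+1}},\qquad \tau=\frac1{4DM^D}.$$

At level $j$, a set is *small* if it fits in a cube of side $2ML_j$. Let $F_j^\pm$ be the union of the small $\pm$droplets. Their sites are *frozen*, and $\Phi_j$ is the set of the remaining sites. An observed pixel is *active* if it sees $\Phi_j$ but not $F_j^+$. Define
$$h_j(u)=\frac1k\sum_{e\text{ active},\ u\in R_e}\frac1{|R_e\cap\Phi_j|}-1\quad(u\in\Phi_j),\qquad h_j(u)=0\quad(u\notin\Phi_j).$$

This field is stationary, and $h_j(u)$ depends on the mask within distance $CL_j$ of $u$. Its mean $m_j(r)$ is a polynomial in $r$. We also have $|h_j|\le C$. Indeed, a box that equals $R_e$ for at least $kM^D$ observed pixels is a small $-$droplet, so its sites are frozen.

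An edge with upper endpoint $u$ is *defective* at level $j$ if a frozen site lies within distance $M$ of $u$, or if the cell of $u$ has fewer than $k/2$ observed pixels. Two edges are *close* if they lie in a common cube of side $M+1$. Connectivity of sets of edges refers to closeness.

**Lemma Sup.6.** *For any cube $Q$ and either sign, there is a set $U\subset Q$ with $U\cap\Phi_j=X^\pm(Q)\cap\Phi_j$, such that every component of $\partial U$ has at least $L_j$ edges and*
$$2\tau\,\#\{\text{non-defective edges of }\partial U\}\le|h_j(U)| . \tag{Sup.4}$$

*Proof.* Put $X=X^\pm(Q)$ and $Z=X\cap\Phi_j$. Remove the small components of $X$, and then add the small components of the complement of what remains. Call the result $U$. By (D2), only frozen sites have changed, so $U\cap\Phi_j=Z$. Neither $U$ nor its complement has a small component.

Suppose that a component $\Gamma$ of $\partial U$ has fewer than $L_j$ edges. It meets each unit square in an even number of edges, so it is the edge boundary of a nonempty set $T$. Since $\Gamma$ lies in a small cube, whose complement is connected, we may take $T$ to be small.

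Two adjacent sites on opposite sides of $T$ are joined by a lattice path inside a cube of side $M+1$. This path crosses $\Gamma$ an odd number of times, and so it crosses no other component of $\partial U$. The two sites therefore lie on opposite sides of $U$. Thus $T$ contains a component of $U$ or of its complement, a contradiction.

To prove (Sup.4), call an active pixel *split* if it sees both $Z$ and $\Phi_j\setminus Z$. We have
$$k\,h_j(U)+k|Z|=\sum_{e\text{ active}}\frac{|R_e\cap Z|}{|R_e\cap\Phi_j|},$$
and each split pixel contributes between $M^{-D}$ and $1-M^{-D}$.

For the sign $+$, (D1) gives $X\setminus Z\subset F_j^+$. Since $H^+(X)\le H^+(X\setminus Z)$, at most $k|Z|$ active pixels see $Z$. For the sign $-$, at least $k|Z|$ observed pixels see $Z$ and have $R_e\subset X$. By (D1) they are active, and each contributes 1. In both cases, there are at most $kM^D|h_j(U)|$ split pixels.

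Since $\ell\ge2S$, all pixels in the cell of the upper endpoint of an edge see both endpoints. A non-defective edge of $\partial U$ therefore gives at least $k/2$ split pixels. Each cell serves at most $D$ edges, which proves (Sup.4). □

To bound $h_j(U)$, we express the field as a divergence, using dyadic transport as in [4]. For $N$ a power of two, let $\mu_N$ be the uniform measure on $\{0,\dots,N-1\}^D$. The measure $\mu_{2N}$ is an average of translates of $\mu_N$. Moving mass along coordinate directions gives a flow with divergence $\mu_N-\mu_{2N}$, supported in the larger cube and bounded by $CN^{1-D}$.

Summing these flows gives flows $g_N$, supported within distance $N$ of the origin, such that
$$\operatorname{div}g_N=\mu_1-\mu_N,\qquad |g_N(x)|\le C(1+|x|)^{1-D},\qquad \|g_{N'}-g_N\|_2\le CN^{1-D/2}\quad(N'>N).$$
The last bound uses $D\ge3$. Define a flow and a weight on the edges by
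$$\varphi_j=g_{N_j}*(h_j-m_j),\qquad \omega_j=|\varphi_j|+2\tau\,\mathbf 1_{\text{defective at level }j}\le CN_j .$$

By cutting a spanning tree, any connected set of at least $L_j$ edges can be partitioned into connected pieces with sizes in $[L_j,\kappa L_j]$, where $\kappa=\kappa(D,M)$. Put $\tau_j=\tau/2-L_j^{-1/2}$. An edge is *$j$-bad* if it belongs to a connected set $\Gamma$ with
$$L_j\le|\Gamma|\le\kappa L_j,\qquad \omega_j(\Gamma)>\tau_j|\Gamma| .$$
This event depends on the mask within distance $2N_j$. Let $p_j$ be its largest probability over the edges.

**Lemma Sup.7** (Change of scale). *Suppose that $|m_j|\le\epsilon_j$ and $p_j\le N_{j+1}^{-4D}$. Then*
$$\mathbb P(0\in\Phi_j\setminus\Phi_{j+1})\le N_{j+1}^{-2D},\qquad |m_{j+1}-m_j|\le CN_{j+1}^{-2D},\qquad p_{j+1}\le N_{j+2}^{-4D}.$$

*Proof.* Split $\mathbb Z^D$ into at most $CL_j^D$ classes, on each of which the values of $h_j$ are independent. Hoeffding's inequality on each class and the triangle inequality for subgaussian norms give
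$$\mathbb P\big(|\langle\gamma,h_j-m_j\rangle|>x\big)\le2\exp\Big(-\frac{x^2}{CL_j^D\|\gamma\|_2^2}\Big).$$

Let $Q$ be a cube of side $10N_{j+1}$ centered at the origin. Let $\mathcal E_1$ be the event that, on all sites of $Q$ and all edges touching it,
$$|\mu_{N_{j+1}}*(h_j-m_j)|\le\epsilon_j,\qquad |(g_{N_{j+1}}-g_{N_j})*(h_j-m_j)|\le1/L_j .$$
Since $N_j^{D-2}/L_j^{D+2}\ge L_j$, we get $\mathbb P(\mathcal E_1^c)\le CN_{j+1}^De^{-L_j/C}\le N_{j+2}^{-6D}$.

Let $U$ be given by Lemma Sup.6, for either sign. We have
$$h_j=\operatorname{div}\big(g_{N_{j+1}}*(h_j-m_j)\big)+\mu_{N_{j+1}}*h_j,\qquad |U|\le10N_{j+1}|\partial U| .$$
On $\mathcal E_1$ it follows that $|h_j(U)|\le\sum_{\partial U}|\varphi_j|+21|\partial U|/L_j$. With (Sup.4), this gives
$$\tau|\partial U|\le\omega_j(\partial U). \tag{Sup.5}$$

If no $j$-bad edge touches $Q$, then partitioning $\partial U$ gives $\omega_j(\partial U)\le\tau|\partial U|/2$. So $U$ is empty for both signs, and every droplet in $Q$ is already frozen at level $j$. Hence
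$$\mathbb P(0\in\Phi_j\setminus\Phi_{j+1})\le\mathbb P(\mathcal E_1^c)+CN_{j+1}^Dp_j\le N_{j+1}^{-2D}.$$
The fields $h_j$ and $h_{j+1}$ are bounded, and they differ only within distance $M$ of a newly frozen site. This proves the first two claims.

For the third claim we allow a bounded number of bad regions. Let $\mathcal E_2$ be the event that there are no $90D$ edges touching $Q$ that are all $j$-bad and at mutual distances greater than $5N_j$. By independence,
$$\mathbb P(\mathcal E_2^c)\le(CN_{j+1}^Dp_j)^{90D}\le N_{j+2}^{-6D}.$$

On $\mathcal E_2$, at most $CN_j^D$ of the edges touching $Q$ are $j$-bad. Let $\Gamma$ be a set of edges touching $Q$ whose components have at least $L_j$ edges each. In a partition of $\Gamma$ as above, any piece whose average weight exceeds $\tau_j$ consists of $j$-bad edges. Therefore
$$\omega_j(\Gamma)\le\tau_j|\Gamma|+CN_j^{D+1}. \tag{Sup.6}$$

Work on $\mathcal E_1\cap\mathcal E_2$. By (Sup.5) and (Sup.6), $|\partial U|\le CN_j^{D+1}$. The isoperimetric inequality gives $|U|\le CN_j^{2D+2}$. Every droplet that is small at level $j+1$ and comes within distance $3N_{j+1}$ of the origin lies in $X^+(Q)$ or $X^-(Q)$. So at most $CN_j^{2D+2}$ sites in that range are newly frozen.

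Now let $\Gamma$ be connected, contain an edge at the origin, and have size in $[L_{j+1},\kappa L_{j+1}]$. Write
$$\varphi_{j+1}-\varphi_j=(g_{N_{j+1}}-g_{N_j})*(h_j-m_j)+g_{N_{j+1}}*(h_{j+1}-h_j)-g_{N_{j+1}}*(m_{j+1}-m_j).$$
For every site $y$, we have $\sum_{x\in\Gamma}(1+|x-y|)^{1-D}\le C|\Gamma|^{1/D}$. Bounding the three terms and counting the newly defective edges gives
$$\omega_{j+1}(\Gamma)\le\omega_j(\Gamma)+\frac{|\Gamma|}{L_j}+CN_j^{2D+2}|\Gamma|^{1/D}+CN_{j+1}^{1-2D}|\Gamma| .$$
Here $N_j^{2D+2}\le L_j^{16D}$ and $|\Gamma|^{1-1/D}\ge L_j^{20D}$. By (Sup.6),
$$\omega_{j+1}(\Gamma)\le(\tau_j+2/L_j)|\Gamma|\le\tau_{j+1}|\Gamma| .$$
Thus $p_{j+1}\le\mathbb P(\mathcal E_1^c)+\mathbb P(\mathcal E_2^c)\le N_{j+2}^{-4D}$. □

### Sup.5.3 Finishing the proof for Theorem 4

*The first scale.* Fix $L_0$, consider rates with $|r/r_*-1|\le2\epsilon_0$, and let $k\to\infty$. Let $h$ be the field defined with no frozen sites. Its mean is $r/r_*-1$ and its variance is at most $2/k$.

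By Chebyshev's inequality, with probability $1-o(1)$ the following holds within distance $3N_0$ of the origin: $h$ is within $k^{-1/4}$ of its mean, and every cell has at least $k/2$ observed pixels. The proof of (Sup.4) also applies with no frozen sites. A nonempty droplet $U$, small at level 0 and within distance $2N_0$ of the origin, would then satisfy
$$2\tau|\partial U|\le3\epsilon_0|U|\le6M\epsilon_0L_0|\partial U|,$$
which is false. So no site in that range is frozen.

Since $h_0$ is bounded, we obtain, uniformly in these rates and in the network,
$$\mathbb P(0\notin\Phi_0)=o(1),\qquad m_0=r/r_*-1+o(1),\qquad p_0=o(1).$$
For large $k$, there is therefore a closed interval $I_0$ of such rates on which the hypotheses of Lemma Sup.7 hold with $j=0$, and at whose endpoints $m_0$ equals $-\epsilon_0$ and $\epsilon_0$.

*Tuning the rate.* Suppose that $I_j$ has the corresponding properties at level $j$. By Lemma Sup.7, throughout $I_j$ we have $|m_{j+1}-m_j|\le\epsilon_j/2$ and $p_{j+1}\le N_{j+2}^{-4D}$. The function $m_{j+1}$ is continuous and $\epsilon_{j+1}<\epsilon_j/2$. So some closed subinterval $I_{j+1}$ has the same properties at level $j+1$.

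Choose $r_c\in\bigcap_jI_j$. At this rate, the probability that the origin lies in any droplet is at most
$$\eta=\mathbb P(0\notin\Phi_0)+\sum_{j\ge0}N_{j+1}^{-2D}.$$
Both $\eta$ and $|r_c/r_*-1|$ can be made arbitrarily small by taking first $L_0$ and then $k_0$ large. By (Sup.3), $\rho_-(r_c)\le\eta$ and $\rho_+(r_c)\ge1-\eta$. Lemma Sup.5 now gives
$$\rho_+(r)\le\eta\quad(r<r_c),\qquad \rho_-(r)\ge1-\eta\quad(r>r_c).$$
This proves the claim for $r<r_c$.

*Uniqueness.* Unique determination is monotone in the mask, so we may assume that $r_c<r\le3/4$. The mask $\Omega\setminus\{e\}$ has the law of $\Omega$ conditioned on $e\notin\Omega$. A union bound over $R_e$ gives
$$\mathbb P\big(J_e\notin\mathrm{cl}_-(\Omega\setminus\{e\})\big)\le\frac{M^D\eta}{1-r}\le4M^D\eta .$$
This event is independent of whether $e$ is observed. Outside it, an observed pixel $e$ lies in an observed circuit, by (Sup.2).

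The expected number of observed pixels in the cell of the origin that lie in no observed circuit is thus at most $4M^D\eta\,rn$. The cell has at least $rn/2$ observed pixels, except with probability at most $8/k$. By Markov's inequality, an observed circuit sees the origin with probability at least $1-8M^D\eta-8/k$.

Lemma Sup.3 shows that such a site is uniquely determined. The law of large numbers, applied to circuits of bounded diameter, completes the proof. □
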